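\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ReLU}{ReLU}

\begin{document}
\title{Limitations of atomic Lipschitz constants:\\ a short proof by convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huster, Chiang and Chadha showed that if the $L_\infty$ norms of the weight matrices of a ReLU network multiply to at most $k$, then the slope of the network along any line has intrinsic variability at most $2k$. We give a shorter proof with the same sharp constant. Two identities show that, along a line, the network is a difference of two convex functions with slopes in $[0,k]$. Adding three inequalities then gives the bound. The proof has no case analysis and never asks where a unit is active.

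\medskip\noindent\textbf{Keywords:} Lipschitz constant, ReLU networks, difference of convex functions
\end{abstract}

\section{Introduction}

A small change to the input of a neural network can change its prediction~\cite{szegedy}. A Lipschitz constant limits this effect, and the easiest one to compute is the product of the norms of the weight matrices. Several defenses against adversarial examples therefore keep this product small~\cite{cisse}~\cite{tsuzuku}.

Huster, Chiang and Chadha~\cite{huster} call this product the \emph{atomic} Lipschitz bound. Their main theorem shows that in $L_\infty$ it limits both the slope of a ReLU network and the total amount by which that slope can change, at any width and depth. This obstruction helped motivate other activation functions~\cite{anil}~\cite{neumayer}, and~\cite{neumayer} quotes it to rule out universal approximation. A related depth saturation theorem, for a different norm on compact domains, appears in~\cite{nakhleh}. The only earlier proof we know of the theorem as stated is the original one. It follows the variation of the slope through every unit, and most of its work goes into the intervals on which a ReLU is switched off.

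We show in this paper that this work can be avoided by writing each unit as a difference of convex functions. The decomposition is not ours. Such differences are classical~\cite{hartman}, and the layer-by-layer recursion we use is that of Zhang, Naitzat and Lim~\cite[Section~5]{zhang}. Zimmermann and Loho~\cite{zimmermann} also split networks into monotone convex parts, in order to explain their predictions. Our contribution is to observe that this recursion keeps the slopes of both parts in $[0,k]$, and that this fact alone gives the sharp theorem.

Section~\ref{sec:atomic} recalls the definitions. Section~\ref{sec:lim} presents the decomposition and the theorem, and compares the argument with the original. Section~\ref{sec:concl} concludes. Complete proofs, which rely on no cited result, are in Appendix~\ref{app}.

\section{Atomic Lipschitz Constants}\label{sec:atomic}

We use the notation of~\cite{huster}. Let $l_{W,b}(x)=Wx+b$, and let $\ReLU(x)=\max(x,0)$ act on each coordinate. The operator norm $\|W\|_\infty$ is the largest $L_1$ norm of a row of $W$.

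\begin{definition}
Let $\mathcal{A}_k^\infty$ consist of the networks
\begin{equation}
l_{W_n,b_n}\circ\ReLU\circ\dots\circ\ReLU\circ\, l_{W_1,b_1}
\quad\text{with}\quad n\ge2,\quad \prod_{i=1}^n\|W_i\|_\infty\le k .
\end{equation}
\end{definition}

Along a line, such a network is \emph{piecewise linear}, by which we mean continuous with finitely many affine pieces. For a piecewise linear $g:\R\to\R$, we write $g'$ for the right derivative, and $g'(-\infty)$ and $g'(\infty)$ for the first and last slopes.

\begin{definition}
Let the \emph{total variation} and the \emph{intrinsic variability} of $g'$ be
\begin{align}
V_{-\infty}^{\infty}(g')&=\sup_{t_0<\dots<t_N}\ \sum_{i=1}^N|g'(t_i)-g'(t_{i-1})|,\\
I(g')&=V_{-\infty}^{\infty}(g')+|g'(-\infty)|+|g'(\infty)|.
\end{align}
\end{definition}

Informally, $I(g')$ is the distance the slope travels if it must start and finish at zero. Giving $g'$ any other value between the two adjacent slopes at a corner does not change it. For the absolute value function the slope travels $0,-1,1,0$, a distance of $4$.

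\section{Limitations of Atomic Lipschitz Constants}\label{sec:lim}

\subsection{Differences of Convex Functions}

Consider the network $|t|=\ReLU(t)+\ReLU(-t)$, whose atomic bound is $2$. It can be rewritten as
\begin{equation}\label{eq:abs}
|t|=\max(2t,0)-t,
\end{equation}
a difference of two convex functions with slopes in $[0,2]$. We will see that every network has this form along a line, with its own atomic bound in place of $2$.

\begin{definition}
For $r\ge0$, let $\mathcal{D}_r$ be the set of functions $p-q$, where $p,q:\R\to\R$ are convex and piecewise linear with all slopes in $[0,r]$.
\end{definition}

Both components of a network act on these sets in a simple way.

\begin{lemma}\label{lem}
Let $g,g_1,\dots,g_m\in\mathcal{D}_r$, $b\in\R$, and $w\in\R^m$ with $\|w\|_1\le c$. Then
\begin{equation}
b+\sum_j w_jg_j\in\mathcal{D}_{cr}
\qquad\text{and}\qquad
\ReLU(g)\in\mathcal{D}_r .
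\end{equation}
\end{lemma}

\noindent\emph{Proof.} See Appendix~\ref{proof:lem}. The second claim comes from the identity $\ReLU(p-q)=\max(p,q)-q$.

\begin{theorem}[{\cite[Theorem~1]{huster}}]\label{thm}
Let $f:\R^d\to\R$ belong to $\mathcal{A}_k^\infty$. For every $W_0\in\R^{d\times1}$ with $\|W_0\|_\infty=1$ and every $b_0\in\R^d$, the function $h=f\circ l_{W_0,b_0}$ satisfies
\begin{equation}
I(h')\le2k .
\end{equation}
\end{theorem}

\noindent\emph{Proof.} See Appendix~\ref{proof:thm}.

\medskip
The idea is that Lemma~\ref{lem} gives $h=p-q\in\mathcal{D}_k$. If we let $p'$ and $q'$ both start from $0$ and finish at $k$, then each travels a distance of exactly $k$. Their difference $h'$ starts and finishes at zero, and travels at most $2k$. The constant is sharp, since $\frac k2|t|$ belongs to $\mathcal{A}_k^\infty$ and attains it.

\subsection{Benefits and Limitations of the Convex Approach}

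The proof in~\cite{huster} shows that $I$ is subadditive under linear combinations, shows that a ReLU cannot increase it, and then inducts on the layers. The second step is the delicate one. It cuts the line into two tails and a middle, and uses the sign of the slope to decide whether the input of the ReLU crosses zero in each tail. It then compares variations on each interval where that input is negative, using the signs of the slopes at the endpoints, and reassembles the pieces.

Here that step is replaced by the fact that a maximum of two convex functions is convex and has no new slopes. The first step becomes a regrouping of terms. Variation is estimated only once, at the output, where monotonicity makes the sum telescope.

Nothing is lost by tracking $\mathcal{D}_r$ in place of $I$. The following fact, which is not needed for Theorem~\ref{thm}, makes this precise.

\begin{proposition}\label{prop}
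A piecewise linear function $g$ belongs to $\mathcal{D}_r$ if and only if $I(g')\le2r$.
\end{proposition}

\noindent\emph{Proof.} See Appendix~\ref{proof:prop}.

\medskip
In particular, taking $r=I(g')/2$ in Lemma~\ref{lem} recovers the ReLU inequality $I(\ReLU(g)')\le I(g')$ of~\cite{huster} for piecewise linear $g$.

Like the theorem, the argument is specific to $L_\infty$. A remark in~\cite{huster} suggests a transfer to $L_2$ through $\|W\|_2\le\|W\|_\infty$, but this inequality fails for $W=(1,1)^{\mathsf T}$. In fact, Goujon~\cite{goujon} has shown that ReLU networks whose weight matrices have spectral norm at most one approximate every Euclidean $1$-Lipschitz map uniformly on compact sets.

\section{Conclusions}\label{sec:concl}

Along a line, a ReLU network with atomic $L_\infty$ bound $k$ is a difference of two convex functions with slopes in $[0,k]$. Each rise in its slope must come from the first function and each fall from the second, and neither has more than $k$ to supply. This accounts for both the constant $2k$ and its independence of width and depth.

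\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem}}\label{proof:lem}
\begin{proof}
Swapping $p$ and $q$ shows that $\mathcal{D}_r$ is closed under negation, so we may assume that every $w_j\ge0$. Write $g_j=p_j-q_j$ and $g=p-q$ as in the definition of $\mathcal{D}_r$. Then
\begin{align}
b+\sum_jw_jg_j&=\Big(b+\sum_jw_jp_j\Big)-\sum_jw_jq_j,\label{eq:lin}\\
\ReLU(g)&=\max(p,q)-q.\label{eq:relu}
\end{align}
Nonnegative combinations and maxima of convex piecewise linear functions are convex and piecewise linear. Both parts of \eqref{eq:lin} have slopes in $[0,cr]$, since $\sum_jw_j\le c$. Both parts of \eqref{eq:relu} have slopes in $[0,r]$, since every slope of $\max(p,q)$ is a slope of $p$ or of $q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}\label{proof:thm}
\begin{proof}
The input $t=t-0$ lies in $\mathcal{D}_1$. By Lemma~\ref{lem}, if all inputs to a layer lie in $\mathcal{D}_r$, then its outputs lie in $\mathcal{D}_{\|W_i\|_\infty r}$ for the layer $l_{W_i,b_i}$, and in $\mathcal{D}_r$ for a ReLU layer. Since $\prod_{i=0}^n\|W_i\|_\infty\le k$, we get $h\in\mathcal{D}_k$.

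Thus $h'=p'-q'$, where $p'$ and $q'$ are nondecreasing with values in $[0,k]$. Put $p_\pm=p'(\pm\infty)$ and $q_\pm=q'(\pm\infty)$. The variation of a nondecreasing function is its total increase, so the triangle inequality gives
\begin{align}
|h'(-\infty)|&\le p_-+q_-,\\
V_{-\infty}^{\infty}(h')&\le(p_+-p_-)+(q_+-q_-),\\
|h'(\infty)|&\le(k-p_+)+(k-q_+),
\end{align}
where the last line uses $h'(\infty)=(k-q_+)-(k-p_+)$. Adding the three lines yields $I(h')\le2k$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}\label{proof:prop}
\begin{proof}
The second paragraph of Appendix~\ref{proof:thm} shows that $g\in\mathcal{D}_r$ implies $I(g')\le2r$.

Conversely, suppose $I(g')\le2r$, and let $a=g'(-\infty)$. Let $p'$ start at $\max(a,0)$ and make the upward jumps of $g'$. Let $q'$ start at $\max(-a,0)$ and jump up wherever $g'$ jumps down, by the same amount. Integrating, with suitable constants, gives $g=p-q$, where $p$ and $q$ are convex and piecewise linear with nonnegative slopes. Their largest slopes $p_+$ and $q_+$ satisfy
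\begin{equation}
2\max(p_+,q_+)=(p_++q_+)+|p_+-q_+|=|a|+V_{-\infty}^{\infty}(g')+|g'(\infty)|\le2r,
\end{equation}
so $g\in\mathcal{D}_r$.
\end{proof}

\end{document}
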